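# High-Dimensional Performative Optimization under Unknown Unimodal Noise: Near-Optimal Rates from the Hellinger Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the family of data distributions affects the number of samples needed to find an $\epsilon$-stationary point of a performative risk on $\mathbb R^n$. Suppose that the loss is smooth and that each sample is a scalar response, with $s\ge2$ bounded derivatives, plus noise from a unimodal law $P$ of bounded variance. Let $H(h)$ be the largest Hellinger distance between $P$ and its translates by at most $h$, and let $\kappa=s/(s-1)$. For small $\epsilon$ and $n\gtrsim\epsilon^{-\kappa}\log(n/\epsilon)$, we prove that the minimax sample complexity is

$$
n\,\epsilon^{-\kappa}\big/H\big(\epsilon^{\kappa}/\sqrt n\big)^2
$$

up to logarithmic factors. This holds for every such $P$ when $s=2$, and under a growth condition on $H$ when $s\ge3$. The lower bound applies to algorithms that know $P$, while the upper bound is attained by a single algorithm that does not. For $s=3$, the rate is $n^2\epsilon^{-9/2}$ under Gaussian noise but only $n^{3/2}\epsilon^{-3}$ under uniform or exponential noise.

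## 1 Introduction

Deploying a model often changes the data on which the model is evaluated. Performative prediction (Perdomo et al., 2020) describes this effect through the problem

$$
\underset{\theta\in\mathbb R^n}{\mathrm{minimize}}\quad \mathcal L(\theta):=\mathbb E_{z\sim\mathcal D_{\beta(\theta)}}[\ell(z;\theta)].
$$

The loss $\ell$ is known. The mapping $\beta$ from models to distribution parameters can be learned only by deploying models and collecting samples.

Gradient-based methods also assume that the family $\{\mathcal D_\beta\}$ is known (Izzo et al., 2021). Hamaguchi et al. (2026) combine an estimator of the distribution parameter with finite differences. For regular families and a $C^3$ mapping, they obtain the sample complexity $O(n^{2.5}\epsilon^{-5})$, or $O(n^2\epsilon^{-5})$ with an unbiased estimator. These bounds equal those of black-box methods (Hikima and Takeda, 2025), and the family affects only their constants.

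Yet families differ greatly in how much a sample reveals. Suppose that a road toll shifts a travel time, which is a minimum duration plus an exponential delay. Measuring the shift to accuracy $\eta$ takes about $\eta^{-2}$ samples with an average, but only about $\eta^{-1}$ with the smallest observation. Other noise laws call for other statistics, and the law is rarely known in advance.

**Research Question.** This leads to the following question.

> *Which property of the distribution family determines the sample complexity of performative optimization, and must the optimizer know the family to benefit from it?*

*Table 1: Sample complexities for $s=3$. The first row concerns a compact feasible set, whereas our results are unconstrained. The lower bounds in $\tilde\Theta$ require small $\epsilon$ and $n\gtrsim\epsilon^{-3/2}\log(n/\epsilon)$.*

| Result | Setting | Sample complexity |
|---|---|---|
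| Hamaguchi et al. (2026) | known regular family | $O(n^{2.5}\epsilon^{-5})$; $O(n^2\epsilon^{-5})$ if unbiased |
| Hikima and Takeda (2025) | black box, Lipschitz $\nabla^2\mathcal L$ | $O(n^2\epsilon^{-5})$ |
| Liu et al. (2026) | black box, Lipschitz $\nabla^2\mathcal L$ | $O(n^2\epsilon^{-9/2})$ |
| Theorem 1 | known family, estimation cost $\eta^{-\alpha}$, $\alpha\ge1/3$ | $\tilde O(n^{1+\alpha/2}\epsilon^{-3(1+\alpha)/2})$ |
| Theorem 3 | unknown unimodal scalar noise, Condition 1 | $\tilde\Theta\big(n\epsilon^{-3/2}/H(\epsilon^{3/2}/\sqrt n)^2\big)$ |
| | e.g., Gaussian | $\tilde\Theta(n^2\epsilon^{-9/2})$ |
| | e.g., uniform or exponential | $\tilde\Theta(n^{3/2}\epsilon^{-3})$ |

**Our Contributions.** Under the smoothness conditions of Assumption 1, we prove the following.

1. **An upper bound from biased estimators.** A dyadic schedule for refreshing the Jacobian turns an estimation cost $\eta^{-\alpha}$, with $\alpha\ge1-2/s$, into an optimization cost $\tilde O(n^{1+\alpha/2}\epsilon^{-(1+\alpha)\kappa})$. No common support or score function is required (Theorem 1).
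2. **A lower bound without regularity.** For any scalar family parametrized by its mean, the Hellinger modulus gives a lower bound for all adaptive randomized algorithms in high dimension (Theorem 2).
3. **Near-optimality without knowing the noise.** For scalar location families of bounded variance, one algorithm matches this lower bound, up to logarithms, for every unimodal law that satisfies a growth condition. The condition is automatic for $s=2$. This is our main result (Theorem 3). Without a shape restriction, no such algorithm exists (Proposition 6).

**Related Work.** Location families are a standard model in performative prediction (Miller et al., 2021). The best earlier bound we know for a Hessian-Lipschitz risk is that of Liu et al. (2026). For $s=3$ and regular families, Theorem 1 recovers their rate up to logarithms while requiring only a Lipschitz gradient of the loss. It improves on that rate whenever $1/3\le\alpha<2$.

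Lower bounds for noisy function values typically assume Gaussian noise or a divergence that is quadratic in the shift (Polyak and Tsybakov, 1990; Shamir, 2013; Akhavan et al., 2024). Xia and Yuan (2026) prove nonconvex lower bounds for exact values and for samples that can be reused at several points.

The Hellinger modulus is a classical benchmark in estimation (Ibragimov and Has'minskii, 1981; Donoho and Liu, 1991). The closest statistical work is Compton and Valiant (2025). They show that the benchmark is nearly attainable for a known unimodal law, but not for an unknown one, even under symmetry. Optimization avoids this obstacle because it needs many shifts of the same law, so the cost of learning the law is shared.

We also borrow several techniques:

- higher-order differences (Polyak and Tsybakov, 1990), analyzed with the Poincaré inequality (Akhavan et al., 2024);
- gradient tracking through second-order information (Arjevani et al., 2020), organized on a binary tree (Arora et al., 2023);
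- chains of hidden directions with a soft projection (Carmon et al., 2020);
- revealing an answer only when it is surprising (Dwork et al., 2015);
- preserving Hellinger distance by a single threshold (Pensia et al., 2024).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Throughout, $n,s\ge2$ are integers, $0<\epsilon\le1/2$, and

$$
\kappa:=\frac{s}{s-1},\qquad \eta_\epsilon:=\frac{\epsilon^\kappa}{\sqrt n}.
$$

Constants $c,C>0$ may change between occurrences. They depend only on $s$ and on the parameters $K,m,\alpha$ introduced below. A tilde also hides powers of $\log(n/\epsilon)$.

## 2 Preliminaries

Let $B\subseteq\mathbb R^m$ be closed and convex, and let $\beta:\mathbb R^n\to B$ have Jacobian $J$. An algorithm adaptively deploys points $\theta\in\mathbb R^n$ and receives a fresh sample from $\mathcal D_{\beta(\theta)}$ each time. It *succeeds with $N$ samples* if it stops after at most $N$ samples and outputs $\hat\theta$ with $\|\nabla\mathcal L(\hat\theta)\|\le\epsilon$. It *solves* an instance with $N$ samples if this happens with probability at least $2/3$.

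**Structure of Gradient.** Define $F(\theta,\beta_0):=\mathbb E_{z\sim\mathcal D_{\beta_0}}[\ell(z;\theta)]$. Then

$$
\nabla\mathcal L(\theta)=\nabla_\theta F(\theta,\beta(\theta))+J(\theta)^\top\nabla_\beta F(\theta,\beta(\theta)). \tag{1}
$$

When the family is known, so is $F$, and only $\beta$ and $J$ must be estimated.

**Hellinger Modulus.** Let $d_{\mathrm H}(P,Q)^2:=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. For $m=1$, define

$$
H(h):=\sup\{d_{\mathrm H}(\mathcal D_{\beta_0},\mathcal D_{\beta_1}) : \beta_0,\beta_1\in B,\ |\beta_0-\beta_1|\le h\}.
$$

This function is nondecreasing and at most $1$. The triangle inequality gives

$$
H(ah)\le\lceil a\rceil H(h)\qquad(a>0). \tag{2}
$$

For translates of the standard Gaussian, uniform and exponential laws, $H(h)^2$ equals $1-e^{-h^2/8}$, $\min(h,1)$ and $1-e^{-h/2}$, respectively.

## 3 Proposed Algorithm

The algorithm calls a routine $\mathrm{Pred}(\theta,\eta)$, which samples at $\theta$ and estimates $\beta(\theta)$ to accuracy $\eta$. Accurate calls are expensive. We therefore estimate the Jacobian from scratch only occasionally, and we track its changes with cheaper calls in between.

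**Estimation of the Jacobian.** Fix weights $w_1,\dots,w_s$ such that $\sum_lw_l(p(l)-p(-l))=p'(0)$ for every polynomial $p$ of degree less than $s$. They are obtained from a Vandermonde system. For a radius $R\in(0,1]$, draw a fresh uniformly random orthonormal basis $e_1,\dots,e_n$, put $\eta=R^s/\sqrt n$, and set

$$
\mathrm{Jac}(\theta,R):=\frac1R\sum_{i=1}^n\sum_{l=1}^sw_l\big[\mathrm{Pred}(\theta+lRe_i,\eta)-\mathrm{Pred}(\theta-lRe_i,\eta)\big]e_i^\top .
$$

**Estimation of Jacobian Increments.** For $s\ge3$, let $L_0,\dots,L_{s-2}$ be the Lagrange basis polynomials for the nodes $0,\dots,s-2$. When $0<\|v\|\le R$, we estimate $J(\theta+v)-J(\theta)$ by

$$
\mathrm{Inc}(\theta,v,R):=\sum_{l=0}^{s-2}\big[L_l(\|v\|/R)-L_l(0)\big]\,\mathrm{Jac}\big(\theta+lRv/\|v\|,\,R\big).
$$

We set $\mathrm{Inc}(\theta,0,R):=0$. Shorter increments tolerate larger radii, and hence less accurate calls.

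**Model Parameter Update.** For a step length $r\in(0,1]$, define

$$
\delta:=r^{1/(s-1)},\qquad q:=\lfloor\log_2(\delta/r)\rfloor,\qquad R_q:=\delta,\qquad R_j:=2^{(q-j)/(s-2)}\delta\quad(0\le j<q),
$$

and $\eta_j:=R_j^s/\sqrt n$. Since $2^q\le\delta^{2-s}$, all radii lie in $[\delta,1]$. When $s=2$, we have $q=0$ and no increments are used.

**Algorithm 1 (Gradient method with dyadic Jacobian refresh).** The input is $r$ and a function $\hat F$ approximating $F$. Set $\theta_0=0$ and $T=\lceil r^{-2}\rceil$. For $t=0,\dots,T-1$:

1. Let $j$ be the largest integer in $\{0,\dots,q\}$ such that $2^j$ divides $t$.
2. If $j=q$, set $\hat J_t=\mathrm{Jac}(\theta_t,\delta)$ and $\hat\beta_t=\mathrm{Pred}(\theta_t,\eta_q)$.
3. If $j<q$, let $t'=t-2^j$ and set
$$
\hat J_t=\hat J_{t'}+\mathrm{Inc}(\theta_{t'},\theta_t-\theta_{t'},R_j),\qquad
\hat\beta_t=\mathrm{Proj}_B\big(\hat\beta_{t-1}+\hat J_{t-1}(\theta_t-\theta_{t-1})\big).
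$$
4. Set $g_t=\nabla_\theta\hat F(\theta_t,\hat\beta_t)+\hat J_t^\top\nabla_\beta\hat F(\theta_t,\hat\beta_t)$ and $\theta_{t+1}=\theta_t-rg_t/\|g_t\|$, with no move if $g_t=0$.

Output $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{T-1}$.

## 4 Theoretical Analysis

**Assumptions.** We impose bounds that do not depend on $n$.

**Assumption 1.** For some $K\ge1$:

1. The mapping $\beta$ is $C^s$, and $\|D^i\beta\|\le K$ for $1\le i\le s$.
2. On $\mathbb R^n\times B$, the gradient $\nabla F$ is $K$-Lipschitz and $\|\nabla_\beta F\|\le K$.
3. The initial gap satisfies $\mathcal L(0)-\inf\mathcal L\le K$.

By (1), $\nabla\mathcal L$ is then $C$-Lipschitz.

**Technical Propositions.** The first proposition analyzes Algorithm 1. It allows biased and dependent estimation errors. Its proof is in Appendix A.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\|\nabla\hat F-\nabla F\|\le r$ on $\mathbb R^n\times B$. Suppose that each call $\mathrm{Pred}(\theta,\eta)$ returns a point of $B$ whose mean squared error, given the past, is at most $\eta^2$. Then*

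$$
\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le C(q+1)r .
$$

*For each $j\in\{0,\dots,q\}$, the number of calls with accuracy $\eta_j$ is at most*

$$
Cn\delta^{-s}2^{q-j}=Cn\delta^{-s}(\eta_j/\eta_q)^{1-2/s}. \tag{3}
$$

For the lower bound, we build a function that forces an algorithm to solve $M$ estimation problems in sequence. Let $\varphi(x):=x/\sqrt{1+\|x\|^2}$ and $\Lambda:=10^4$. Fix smooth nondecreasing functions $\chi,\psi:\mathbb R\to\mathbb R$ such that:

- $\chi=0$ on $(-\infty,0.2]$ and $\chi=1$ on $[0.4,\infty)$;
- $\psi=0$ on $(-\infty,0.1]$ and $\psi'\ge\Lambda(1+8\|\chi'\|_\infty)$ on $[0.2,0.4]$.

Take unit vectors $a_1,\dots,a_M\in\mathbb R^{d_1}$ and vectors $u_1,\dots,u_M\in\mathbb R^d$. For $(x,y)=(x_1,\dots,x_M,y)\in(\mathbb R^{d_1})^M\times\mathbb R^d$, put $\chi_0:=1$ and

$$
\rho_j:=\langle a_j,\varphi(x_j)\rangle,\quad \nu_j:=\langle u_j,\varphi(y)\rangle,\quad \chi_j:=\chi(\rho_j),\quad \Gamma_j:=\chi_{j-1}\prod_{i=j}^M(1-\chi_i).
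$$

Define

$$
f(x,y):=-\sum_{j=1}^M\psi(\rho_j)-\Lambda\sum_{j=1}^M\Gamma_j\big[\nu_j+\chi(\nu_j)(1+\rho_j)\big]. \tag{4}
$$

Finding $a_{j-1}$ exposes $u_j$, and finding $u_j$ exposes $a_j$. All the $u_j$ share the variable $y$, so each can have dimension of order $n$.

**Proposition 2.** *Suppose that $1/2\le\|u_j\|\le2$ for all $j$. Then, with $C$ depending only on $s$:*

1. *$|f|\le CM$, $\|\nabla f\|\le C\sqrt M$, and $\|D^if\|\le C$ for $2\le i\le s$.*
2. *If $\|(x,y)+\nabla f(x,y)\|\le1$, then $\rho_M>0.4$.*

The next proposition bounds the cost of finding one $u_j$. Distinct members of a non-regular family can have infinite Kullback–Leibler divergence, so it uses only Hellinger distances.

**Proposition 3.** *Let $\{\mathcal D_\beta\}_{\beta\in\mathbb R}$ have modulus $H$, and let $u\sim\mathcal N(0,I_d/d)$. At each time $t$, a learner adaptively chooses $c_t\in\mathbb R$, $\lambda_t\in[-a,a]$ and $v_t$ with $\|v_t\|\le1$, and observes $z_t\sim\mathcal D_{c_t+\lambda_t\langle u,v_t\rangle}$. There is an absolute constant $C$ such that, if $H(a/\sqrt d)\le h$ for some $h\in(0,1]$ and $d\ge C\log(e/h)$, then for every $W\in\mathbb N$,*

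$$
\Pr\Big(\max_{t\le W}\langle u,v_t\rangle>0.2\Big)\le\frac{CWh^2\log(e/h)}{d}.
$$

Propositions 2 and 3 are proved in Appendices B and C.

**Sample Complexity Analysis.** From now on, take $r=c\epsilon/\log(e/\epsilon)$, with $c$ so small that the bound in Proposition 1 is at most $\epsilon/10$. By Markov's inequality, the output is then $\epsilon$-stationary with probability at least $0.9$. Moreover,

$$
\delta^{-s}=\tilde O(\epsilon^{-\kappa}),\qquad \eta_\epsilon/\eta_q=\tilde O(1),\qquad q=\tilde O(1). \tag{5}
$$

**Theorem 1.** *Suppose that Assumption 1 holds and $F$ is known. Let $\alpha\ge1-2/s$. Suppose that, for every $\eta\in(0,1]$, a $B$-valued estimator attains mean squared error at most $\eta^2$, uniformly over $B$, from at most $K\eta^{-\alpha}$ samples. Then Algorithm 1 solves the instance with*

$$
\tilde O\big(n^{1+\alpha/2}\epsilon^{-(1+\alpha)\kappa}\big)
$$

*samples.*

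*Proof.* Apply Proposition 1 with $\hat F=F$. Since $\eta_j\ge\eta_q$ and $\alpha\ge1-2/s$, (3) shows that each level $j$ uses at most $Cn\delta^{-s}\eta_q^{-\alpha}$ samples. Sum over $j$ and use (5). ∎

**Theorem 2.** *There are $c,C>0$, depending only on $s$, with the following property. Let $B\supseteq[-1,1]$ be a closed interval, and let $\{\mathcal D_\beta\}_{\beta\in B}$ be any measurable family on $\mathbb R$ in which $\mathcal D_\beta$ has mean $\beta$. Suppose that*

$$
H(\eta_\epsilon)\le H_*\le1,\qquad H_*>0,\qquad \epsilon\le c,\qquad n\ge C\epsilon^{-\kappa}\log(n/H_*).
$$

*Then there is $\mu\in(0,1]$ such that the following holds for the loss $\ell(z;\theta)=z+\mu\|\theta\|^2/2$. For every algorithm, even one that knows the family, there is a mapping $\beta$ satisfying Assumption 1 with $K=1$ on which the algorithm succeeds with*

$$
N\le\frac{c\,n\,\epsilon^{-\kappa}}{H_*^2\log(e/H_*)}
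$$

*samples with probability at most $1/3$.*

*Proof.* **The instance.** For a small constant $c_0\le1$ and $\epsilon\le c_0$, set

$$
\omega=(\epsilon/c_0)^{1/(s-1)},\quad M=\lfloor\omega^{-s}\rfloor,\quad d_1=\lfloor n/(2M)\rfloor,\quad d=n-Md_1\ge n/2 .
$$

Then $c\epsilon^{-\kappa}\le M\le\epsilon^{-\kappa}$. Define $\beta(\theta)=c_0\omega^sf(\theta/\omega)$ and $\mu=c_0\omega^{s-2}$.

Draw each $a_j$ uniformly from the sphere and each $u_j$ from $\mathcal N(0,I_d/d)$, all independently. The event $E$ that all $\|u_j\|$ lie in $[1/2,2]$ has probability at least $1-2Me^{-cd}\ge0.9$. To define the samples outside $E$ as well, extend the family to $\mathbb R$ by projecting the parameter onto $B$. This does not change $H$.

On $E$, for $c_0$ small, Proposition 2 gives $|\beta|\le1/2$ and $\|D^i\beta\|\le1$ for $1\le i\le s$. Hence Assumption 1 holds with $K=1$. Writing $(x,y)=\theta/\omega$, we have

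$$
\nabla\mathcal L(\theta)=\epsilon\big((x,y)+\nabla f(x,y)\big).
$$

Success on $E$ therefore requires an output with $\rho_M>0.4$.

**An auxiliary process.** Truncate or pad the algorithm to exactly $N$ samples. Regard its output as deployment $N+1$, repeated forever. Let $f_j$ be (4) with $\psi(\rho_i)$ and $\chi_i$ replaced by zero for all $i\ge j$.

The auxiliary process runs through stages $1,\dots,M$. Stage $j$ generates samples from $f_j$ in place of $f$, and it ends just after its first deployment with $\nu_j>0.2$. The function $f_j$ depends only on $(a_i,u_i)_{i\le j}$. Where $\nu_j\le0.2$, it has the form

$$
f_j=\big(\text{a function determined by }(a_i,u_i)_{i<j}\big)-\Lambda\chi_{j-1}\langle u_j,\varphi(y)\rangle. \tag{6}
$$

**Guessing ahead is unlikely.** Call a deployment in stage $j$ *lucky* if $\rho_i>0.1$ for some $i\ge j$. By (6), the vectors $a_j,\dots,a_M$ are still uniform given the history that precedes this deployment. The standard spherical cap bound gives $\Pr(\rho_i>0.1)\le e^{-d_1/200}$ for each of them. Hence one of the first $N+1$ deployments is lucky with probability at most

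$$
(N+1)Me^{-d_1/200}\le0.1 .
$$

Here we used $N\le n^2/H_*^2$, $M\le n$ and the assumption on $n$.

At a deployment that is not lucky, $f_j=f$. We may therefore couple the real and auxiliary processes until the first lucky deployment or the end of stage $M$.

**Most stages are long.** When stage $j$ begins, $u_j$ is independent of the history and of $(a_i,u_i)_{i<j}$. Condition on these. By (6), the stage follows the protocol of Proposition 3, with $a=\Lambda c_0\omega^s$, until it ends. Since $a/\sqrt d\le C\eta_\epsilon$, (2) allows $h=\min(1,CH_*)$.

Consequently, for an integer $W\ge cn/(H_*^2\log(e/H_*))$, each stage ends within $W$ deployments with probability at most $1/20$. By Markov's inequality, at least $M/2$ stages do so with probability at most $0.1$. Choose the constant in the theorem so that $N\le MW/2$. Then all $M$ stages end within $N$ deployments with probability at most $0.1$.

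Thus, with probability at least $0.8$, the output belongs to some stage and is not lucky, so $\rho_M\le0.1$. The success probability given $E$ is at most $0.2/0.9<1/3$. Some realization in $E$ gives the required mapping. ∎

## 5 Variant of the Proposed Method

We now remove the need to know the family, in the following setting.

**Assumption 2.** We have $m=1$, $B=\mathbb R$ and $z=\beta(\theta)+\xi$, where $\xi\sim P$ has mean zero and variance at most $K$. The gradient of $\ell$ in $(z,\theta)$ is $K$-Lipschitz, and $|\partial_z\ell|\le K$.

We call $P$ *unimodal* if it consists of a possible atom at some point and a density that is nondecreasing to the left of that point and nonincreasing to the right. The density may be asymmetric, discontinuous and unbounded.

**Condition 1.** For $0<h\le h'\le1$, we have $H(h)^2\le K(h/h')^{1-2/s}H(h')^2$.

This condition always holds for $s=2$. For $s\ge3$, it holds with a suitable $K$ whenever $H(h)^2\asymp h^\alpha$ on $(0,1]$ with $\alpha\ge1-2/s$. In particular, the Gaussian, uniform and exponential laws satisfy it for every $s$.

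**Separating Sets.** Let $\mathcal A_k$ be the class of unions of at most $k$ intervals. For a law $Q$ and a set $A$, define

$$
\mathrm{Sep}_Q(A,\eta):=\inf_{|t|\ge\eta}\ \sup_{x\in\mathbb R}\Big|\sqrt{Q(A+x+t)}-\sqrt{Q(A+x)}\Big| .
$$

For a unimodal law, the translates of one simple set detect every shift of size at least $\eta$ nearly as well as the modulus allows. The proof is in Appendix D.

**Proposition 4.** *Suppose that Assumption 2 holds, and let $\eta\in(0,1]$. Then $H(\eta)\ge c\eta$. Moreover, there is a union $A$ of at most $1/\sigma$ intervals with $\mathrm{Sep}_P(A,\eta)\ge\sigma$, where we may take*

1. *$\sigma=c\eta$ for every $P$;*
2. *$\sigma=cH(\eta)/\sqrt{\log(e/H(\eta))}$ if $P$ is unimodal.*

**Calibration.** We learn such a set once for each accuracy $\eta$. Fix a failure probability $\zeta\in(0,1/2]$. For $k=2,4,8,\dots$, draw $\lceil Ck^3\log(k/\zeta)\rceil$ fresh samples at $\theta=0$, and let $\hat P$ be their empirical law. Stop as soon as some $A\in\mathcal A_k$ satisfies $\mathrm{Sep}_{\hat P}(A,\eta)\ge1/k$, and store $(k,A,\hat P)$.

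To evaluate $\mathrm{Pred}(\theta,\eta)$, draw $\lceil Ck^2\log(k/\zeta)\rceil$ samples at $\theta$, with empirical law $\hat Q$. Return any $t$ satisfying

$$
\sup_x\Big|\sqrt{\hat Q(A+x+t)}-\sqrt{\hat P(A+x)}\Big|\le\frac1{4k}, \tag{7}
$$

or $0$ if there is none. Both tests are semialgebraic in the samples, so they are decidable and the choices can be made measurably. We make no claim about their running time.

**Proposition 5.** *Let $\sigma$ be either value in Proposition 4 that applies to $P$. With probability at least $1-\zeta$, calibration stops with $k\le4/\sigma$, and each later call returns $\beta(\theta)-\beta(0)$ within error $\eta$ with conditional probability at least $1-\zeta$. The same event serves for both values of $\sigma$.*

The proof is in Appendix E. Calibration costs as much as $O(k)=O(1/\eta)$ calls. At accuracy $\eta_\epsilon$, Algorithm 1 already makes about $n\epsilon^{-\kappa}=\sqrt n/\eta_\epsilon$ calls. The cost of learning the noise is therefore absorbed.

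**Theorem 3.** *There is an algorithm, given only $\ell,n,s,K$ and $\epsilon$, with the following guarantees under Assumptions 1 and 2. Let*

$$
N_P:=\frac{n\,\epsilon^{-\kappa}}{H(\epsilon^\kappa/\sqrt n)^2}.
$$

1. *If $P$ is unimodal and Condition 1 holds, it solves the instance with $\tilde O(N_P)$ samples.*
2. *For every $P$, it solves the instance with $\tilde O(n^2\epsilon^{-3\kappa})$ samples.*

*Conversely, fix any $P$ as in Assumption 2. If $\epsilon\le c$ and $n\ge C\epsilon^{-\kappa}\log(n/\epsilon)$, then no algorithm, even one that knows $P$, solves all instances with this noise law with $cN_P/\log(n/\epsilon)$ samples.*

*Proof.* Let $P_0$ be the law of $z$ at $\theta=0$. Replace $\beta$ by $\beta-\beta(0)$, and $F$ by $F(\theta,t)=\mathbb E_{z\sim P_0}[\ell(z+t;\theta)]$. This preserves $\mathcal L$ and Assumption 1.

**Approximation of $F$.** Define $\hat F$ by the same formula, using the empirical law of $N_0$ samples from $P_0$. Since $\nabla\ell$ is $K$-Lipschitz, $\|\nabla\hat F-\nabla F\|$ is everywhere at most $K$ times the Wasserstein-1 distance between the two laws. That distance equals the $L^1$ distance between their distribution functions. By Chebyshev's inequality, its expectation is at most

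$$
\int_{\mathbb R}\min\Big\{\frac{2K}{x^2},\ \sqrt{\frac{\min(1,K/x^2)}{N_0}}\Big\}dx\le\frac{C\log(eN_0)}{\sqrt{N_0}} .
$$

Hence $N_0=\tilde O(r^{-2})$ gives $\|\nabla\hat F-\nabla F\|\le r$ with probability at least $0.95$.

**Correctness.** Calibrate at $\eta_0,\dots,\eta_q$, obtaining $k_0,\dots,k_q$, and run Algorithm 1. Choose $1/\zeta$ polynomial in $n/\epsilon$ so that all calibrations and calls succeed with probability at least $0.95$.

For the analysis, replace each answer whose error exceeds its target by the true value. Proposition 1 applies to this modified run whenever $\hat F$ is accurate, and the two runs agree unless a call fails. The total failure probability is at most $0.05+0.05+0.1$.

**Number of samples.** We have $k_j\le C/\eta_j\le C\sqrt n\,\delta^{-s}$. Thus, up to a constant, calibration at level $j$ costs no more than the calls allowed by (3). Also, $\delta^{-s}2^q\ge r^{-2}/2$, so level $0$ absorbs $N_0$ up to logarithms. The total is therefore

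$$
\tilde O\Big(n\delta^{-s}\sum_{j=0}^q(\eta_j/\eta_q)^{1-2/s}k_j^2\Big).
$$

If $P$ is unimodal, then $k_j^2=\tilde O(H(\eta_j)^{-2})$. Condition 1 then bounds each summand by $\tilde O(H(\eta_q)^{-2})$, and (2) and (5) give the first claim. For general $P$, each summand is at most $C\eta_q^{-2}$, which gives the second.

The converse is Theorem 2 with $H_*=H(\eta_\epsilon)\ge c\eta_\epsilon$. The loss in that theorem satisfies Assumption 2. ∎

Some restriction on the shape of $P$ is necessary for matching the algorithms that know it.

**Proposition 6.** *Let $s=K=2$, $\epsilon\le c$ and $n\ge C\epsilon^{-2}\log(n/\epsilon)$. For every algorithm that is not given $P$, there is an instance satisfying Assumptions 1 and 2 that it does not solve with $cn^2\epsilon^{-6}/\log(n/\epsilon)$ samples. An algorithm that knows the noise law of this instance solves every instance with that law with $\tilde O(n\epsilon^{-2})$ samples.*

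*Proof.* Let $N$ be the first budget. By Theorem 2 with $H_*=\eta_\epsilon$, some loss and mapping make the success probability at most $1/3$ under standard Gaussian noise.

Draw independent standard Gaussians $\xi_1,\dots,\xi_L$, with average $\bar\xi$, and let $P$ be uniform on the points $\xi_i-\bar\xi$. Averaged over $P$, any $N$ draws with distinct indices are Gaussian with covariance $I_N-\mathbf 1\mathbf 1^\top/L$. As $L\to\infty$, the first $N$ noise variables thus converge in total variation to independent standard Gaussians. Hence, for large $L$, some realization of $P$ has variance at most $2$, distinct pairwise differences between its atoms, and success probability below $2/3$.

Given this $P$, two unequal samples at $\theta$ identify their atoms and determine $\beta(\theta)$ exactly. Two samples are equal with probability $1/L$. For large $L$, Proposition 1 gives the second budget. ∎

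## 6 Conclusion

For unimodal scalar location families in high dimension, and under Condition 1, one value of the Hellinger modulus determines the sample complexity up to logarithms. The noise law can change the exponents of both $n$ and $\epsilon$, but knowing it in advance saves at most logarithmic factors.

Our analysis has three limitations. First, the lower bound requires large $n$. The fixed-dimensional construction of Zhou et al. (2026) for exact gradients suggests that this can be weakened. Second, for $s\ge3$ our bounds need not match when Condition 1 fails, as it does for noise with an atom. Third, we do not treat constraints on deployments, unknown families beyond scalar shifts, or the computational cost of calibration.

## Appendix A. Proof of Proposition 1 (Dyadic Jacobian Refresh)

We first bound the errors of the two routines.

**Lemma 1.** *Conditionally on the past,*

$$
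\big(\mathbb E\|\mathrm{Jac}(\theta,R)-J(\theta)\|_{\mathrm F}^2\big)^{1/2}\le CR^{s-1},
$$

$$
\big(\mathbb E\|\mathrm{Inc}(\theta,v,R)-J(\theta+v)+J(\theta)\|_{\mathrm F}^2\big)^{1/2}\le C\|v\|R^{s-2}.
$$

*Proof.* Let $\mathcal R(x)$ be $\beta(\theta+x)$ minus its Taylor polynomial of degree $s-1$. Then $\|D\mathcal R(x)\|\le K\|x\|^{s-1}$. With exact values of $\beta$, the error of $\mathrm{Jac}$ applied to $e_i$ would be $\Psi(e_i)$, where

$$
\Psi(e)=\frac1R\sum_lw_l\big[\mathcal R(lRe)-\mathcal R(-lRe)\big].
$$

The map $\Psi$ is odd and $CR^{s-1}$-Lipschitz on the unit ball. By the Poincaré inequality, an $L$-Lipschitz real function of a uniform unit vector in $\mathbb R^n$ has variance at most $L^2/(n-1)$. Applying this to each of the $m$ coordinates gives $\sum_i\mathbb E\|\Psi(e_i)\|^2\le CR^{2s-2}$.

The errors of $\mathrm{Pred}$ contribute at most $Cn(R^s/\sqrt n)^2/R^2=CR^{2s-2}$ in mean square. This proves the first bound.

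For the second, let $\tau=\|v\|/R\le1$. The coefficients in $\mathrm{Inc}$ are $O(\tau)$, so the errors of $\mathrm{Jac}$ contribute at most $C\tau R^{s-1}$. The function $t\mapsto J(\theta+tRv/\|v\|)$ has $(s-1)$-th derivative of Frobenius norm at most $\sqrt mKR^{s-1}$. Its interpolation error is zero at $0$, and at $\tau$ it is at most

$$
CR^{s-1}\prod_{l=0}^{s-2}|\tau-l|\le C\tau R^{s-1}.\qquad∎
$$

*Proof of Proposition 1.* An increment at level $j$ has $\|v\|\le2^jr\le\delta\le R_j$. By Lemma 1, its root mean square error is at most

$$
C2^jrR_j^{s-2}=C2^qr\delta^{s-2}\le C\delta^{s-1}=Cr .
$$

The same bound holds for $\mathrm{Jac}(\theta,\delta)$. In Step 3, $t'$ is divisible by $2^{j+1}$. Thus $\hat J_t$ is a sum of one fresh Jacobian and at most $q$ increments. Minkowski's inequality gives

$$
\big(\mathbb E\|\hat J_t-J(\theta_t)\|_{\mathrm F}^2\big)^{1/2}\le C(q+1)r .
$$

After Step 2, the root mean square error of $\hat\beta_t$ is at most $\eta_q\le r$. Each use of Step 3 increases the error by at most $r\|\hat J_{t-1}-J(\theta_{t-1})\|+Kr^2/2$. There are fewer than $2^q\le1/r$ such steps in a row, so $\mathbb E\|\hat\beta_t-\beta(\theta_t)\|\le C(q+1)r$. By (1),

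$$
\|g_t-\nabla\mathcal L(\theta_t)\|\le(K+1)\big(r+K\|\hat\beta_t-\beta(\theta_t)\|+\|\hat J_t-J(\theta_t)\|\big),
$$

and the expectation of the right-hand side is at most $C(q+1)r$.

Smoothness of $\mathcal L$ gives

$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-r\|\nabla\mathcal L(\theta_t)\|+2r\|g_t-\nabla\mathcal L(\theta_t)\|+Cr^2 .
$$

Summing over $t$ yields $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le K/(rT)+C(q+1)r$. This proves the first claim.

Finally, level $j$ occurs at most $\lceil T/2^j\rceil\le8\delta^{-s}2^{q-j}$ times, and each occurrence makes $O(n)$ calls. The equality in (3) follows from the definition of $R_j$. ∎

## Appendix B. Proof of Proposition 2 (Properties of the Hard Function)

**Lemma 2.** *If $1/2\le\|a\|\le2$, $\lambda\ge\Lambda$ and $\|x-\lambda D\varphi(x)a\|\le1$, then $\langle a,\varphi(x)\rangle>0.4$.*

*Proof.* Put $b=\sqrt{1+\|x\|^2}$, $w=\varphi(x)$ and $\rho=\langle a,w\rangle$. Since $D\varphi(x)=(I-ww^\top)/b$, the vector $v=x-\lambda(a-\rho w)/b$ has norm at most $1$. Taking its inner product with $w$ gives

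$$
b-b^{-1}-\lambda\rho b^{-3}\le1. \tag{8}
$$

Hence $b\le2+2\lambda b^{-3}$, which implies $b\le\max(4,(4\lambda)^{1/4})=(4\lambda)^{1/4}$. It follows that

$$
\|a-\rho w\|=b\|x-v\|/\lambda\le2b^2/\lambda\le0.04,
$$

so $|\rho|\ge0.46$. If $\rho$ were negative, the left-hand side of (8) would be at least $0.46\,\lambda(4\lambda)^{-3/4}>1$. ∎

*Proof of Proposition 2.* Whenever all $\chi_i$ lie in $[0,1]$, we have $\Gamma_j\ge0$ and $\sum_j\Gamma_j\le1$. Each bracket in (4) has absolute value at most $4$. This gives $|f|\le CM$.

**Derivatives.** By polarization, it suffices to bound derivatives at $t=0$ along a line with unit direction $(v_1,\dots,v_M,v_0)$. The directional derivatives of $\varphi$ are bounded independently of the dimension, because a line lies in a two-dimensional subspace.

The $i$-th derivatives of $\psi(\rho_j)$ and $\chi_j$ are therefore at most $C\|v_j\|^i$. This gives the stated bounds for the first sum in (4). The brackets in the second sum have uniformly bounded derivatives. By the product rule, it remains to prove

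$$
\sum_j|\Gamma_j^{(i)}(0)|\le C\qquad(0\le i\le s). \tag{9}
$$

Replace each $\chi_j(t)$ by its Taylor polynomial $X_j(t)$ of degree $s$. This does not affect (9). For complex $|t|\le1$,

$$
X_j(t)=\chi_j+b_jt+O(\|v_j\|^2),
$$

where $\chi_j$ and $b_j$ are the value and the derivative at $0$. Both $\chi$ and $1-\chi$ are nonnegative with bounded second derivative, so $(\chi')^2\le C\chi(1-\chi)$. Thus $b_j^2\le C\chi_j(1-\chi_j)\|v_j\|^2$.

For $p>0$ and complex $z$, we have $|p+z|\le p+\operatorname{Re}z+|z|^2/(2p)$. Apply this with $(p,z)=(\chi_j,b_jt)$ and $(1-\chi_j,-b_jt)$. The real parts cancel, leaving

$$
|X_j(t)|+|1-X_j(t)|\le1+C\|v_j\|^2 .
$$

This also holds when $\chi_j\in\{0,1\}$, since then $b_j=0$.

Put $X_0=1$ and $S_l=\sum_{j=0}^{l}|X_j|\prod_{i=j+1}^l|1-X_i|$. Then $S_0=1$ and $S_l=|1-X_l|S_{l-1}+|X_l|$. By induction,

$$
\sum_j|\Gamma_j(t)|\le S_M\le\prod_j(1+C\|v_j\|^2)\le e^C .
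$$

Cauchy's integral formula on $|t|=1$ now gives (9).

**Stationary points.** Suppose that $\|(x,y)+\nabla f\|\le1$. Regard $f$ as a function of the $\rho_j$ and $\nu_j$, and put $\lambda_j=-\partial f/\partial\rho_j$. The $x_j$-component of the hypothesis reads $\|x_j-\lambda_jD\varphi(x_j)a_j\|\le1$.

The vector $(\Gamma_i)_i$ is affine in $\chi_j$ and has $\ell_1$-norm at most $1$ at $\chi_j=0$ and $\chi_j=1$. Hence $\sum_i|\partial\Gamma_i/\partial\chi_j|\le2$, and

$$
\lambda_j\ge\psi'(\rho_j)-8\Lambda\|\chi'\|_\infty .
$$

If $\rho_j\in[0.2,0.4]$, then $\lambda_j\ge\Lambda$, which contradicts Lemma 2. Thus every $\chi_j$ is locally constant and equal to $0$ or $1$.

Suppose that $\chi_M=0$, and let $j-1\ge0$ be the last index with $\chi_{j-1}=1$. Near the point, $\Gamma_j=1$ and all other $\Gamma_i$ vanish. The $y$-component of the hypothesis becomes

$$
\big\|y-\Lambda\big(1+\chi'(\nu_j)(1+\rho_j)\big)D\varphi(y)u_j\big\|\le1 .
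$$

Lemma 2 gives $\nu_j>0.4$, so $\lambda_j=\psi'(\rho_j)+\Lambda\ge\Lambda$. Applying Lemma 2 again gives $\rho_j>0.4$, contradicting $\chi_j=0$. Therefore $\chi_M=1$ and $\rho_M>0.4$. ∎

## Appendix C. Proof of Proposition 3 (Cost of Finding a Hidden Direction)

We let an observer record exact coordinates of $u$ at a few steps, and compare the process with one in which all other samples carry no new information. Fix the learner's internal randomness. Put

$$
D=\big\lceil4\sqrt{\log(e/h)}\,\big\rceil,\qquad \tau=4D^2h^2 .
$$

By the assumption on $d$, we may suppose that $d\ge100D^2$.

**Flagged steps.** Some steps will be flagged. Let $V_t$ be the span of the vectors $v_i$ over the flagged steps $i\le t$. Decompose $v_t=v_t^\parallel+v_t^\perp$ relative to $V_{t-1}$, and set

$$
G_t=\sqrt d\,\langle u,v_t^\perp\rangle/\|v_t^\perp\|,
$$

with $G_t=0$ if $v_t^\perp=0$. The *record* consists of all samples, all flags, and the values $G_t$ at flagged steps. The learner still uses only the samples. After step $t$, the record determines $\mathrm{Proj}_{V_t}u$. Define

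$$
S:=\sum_{t\le W\text{ flagged}}G_t^2=d\,\|\mathrm{Proj}_{V_W}u\|^2 .
$$

We will always flag step $t$ when $|G_t|>D$, and we call such a step *forced*.

Suppose that $\langle u,v_t\rangle>0.2$ for some $t\le W$. If step $t$ is flagged, then $v_t\in V_W$. Otherwise $\langle u,v_t^\parallel\rangle>0.2-D/\sqrt d\ge0.1$. In both cases $S\ge d/100$. By Markov's inequality, it suffices to choose the flags so that

$$
\mathbb ES\le48\tau W. \tag{10}
$$

If $\tau>1/2$, flag every step. Each $G_t$ is then conditionally standard Gaussian or zero, so $\mathbb ES\le W$ and (10) holds. Assume from now on that $\tau\le1/2$.

Let $p$ and $p_0$ be densities, with respect to a common measure, of

$$
\mathcal D_{c_t+\lambda_t\langle u,v_t\rangle}\qquad\text{and}\qquad\mathcal D_{c_t+\lambda_t\langle u,v_t^\parallel\rangle}.
$$

The second law is determined by the past record. At a step that is not forced, draw $z_t\sim p$ and leave the step unflagged with probability $\min(1,2p_0(z_t)/p(z_t))$.

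**The reference process.** Keep the same prior and learner, but flag each step independently with probability $\tau$. At an unflagged step, draw $z_t\sim p_0$. At a flagged step, record $G_t$ and draw $z_t$ from its conditional law in the real process given $u$, the past and a flag. (Use $p_0$ if a flag has probability zero there.) This conditional law depends only on the past record and $G_t$.

By induction, in the reference process the component of $u$ orthogonal to $V_t$ keeps its prior law given the record. Each flagged $G_t$ is thus conditionally standard Gaussian or zero. Since $\mathbb Ee^{G^2/4}=\sqrt2$ for a standard Gaussian $G$,

$$
\mathbb E_{\mathrm{ref}}\,e^{S/4}\le(1-\tau+\sqrt2\,\tau)^W\le e^{\tau W}. \tag{11}
$$

**Divergence between the processes.** Let $\mathrm{KL}$ be the divergence of the real law of $u$ and the record from their reference law. We apply the chain rule conditionally on $u$.

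A forced step contributes

$$
\log(1/\tau)\le2\log(1/h)\le D^2/8\le G_t^2/8 .
$$

At any other step, the two parameters differ by at most $Da/\sqrt d$. By (2),

$$
\Delta:=\int(\sqrt p-\sqrt{p_0})^2\le2D^2h^2=\tau/2 .
$$

Unflagged samples have subdensity $\bar p=\min(p,2p_0)$, and a flag has probability $\pi=\int(p-2p_0)_+$. We have the pointwise inequalities

$$
(p-2p_0)_+\le2(\sqrt p-\sqrt{p_0})^2,\qquad (\bar p-p_0)^2\le6p_0(\sqrt p-\sqrt{p_0})^2 .
$$

The first gives $\pi\le2\Delta\le\tau$. The second, together with $\log x\le x-1$, gives $\int\bar p\log(\bar p/p_0)\le6\Delta$. The step therefore contributes

$$
\int\bar p\log\frac{\bar p}{(1-\tau)p_0}+\pi\log\frac\pi\tau\le6\Delta-\log(1-\tau)\le5\tau .
$$

Summing over the steps gives $\mathrm{KL}\le5\tau W+\mathbb ES/8$. The Donsker–Varadhan inequality and (11) now yield

$$
\tfrac14\mathbb ES\le\mathrm{KL}+\log\mathbb E_{\mathrm{ref}}\,e^{S/4}\le6\tau W+\tfrac18\mathbb ES .
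$$

Since $\mathbb ES\le d\,\mathbb E\|u\|^2<\infty$, this proves (10). ∎

## Appendix D. Proof of Proposition 4 (Existence of Separating Sets)

The supremum in the definition of $\mathrm{Sep}$ is an even function of $t$, so it suffices to consider $t\ge\eta$.

**General laws.** By Chebyshev's inequality, $P([-2\sqrt K,2\sqrt K])\ge3/4$. Some interval $(x,x+\eta]$ therefore has mass at least $c\eta$. For $A=(-\infty,0]$ and $t\ge\eta$,

$$
\sqrt{P(A+x+t)}-\sqrt{P(A+x)}\ge c\eta/2 .
$$

This proves item 1. It also gives $H(\eta)\ge c\eta$, because $|\sqrt{P(E)}-\sqrt{Q(E)}|\le\sqrt2\,d_{\mathrm H}(P,Q)$ for every event $E$.

**Unimodal laws.** Translate the mode to $0$. Let $w\ge0$ be the mass of the atom, let $p$ be the density, and write $H=H(\eta)$. By (2), some shift $h\in(0,\eta/5]$ has Hellinger distance at least $H/6$. Thus

$$
2w+\int\big(\sqrt{p(x)}-\sqrt{p(x+h)}\big)^2dx\ge H^2/18 .
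$$

Split the left-hand side into a right part ($x>h$), a left part ($x<-2h$), and a middle part that includes $2w$. One of them is at least $H^2/54$. By reflection, we need only treat the right and middle parts. In each case we define a function $\gamma:\mathbb R\to[0,1]$ with

$$
\int\gamma^2dP\ge H^2/108. \tag{12}
$$

*Right part.* For $i\ge0$, let $I_i=(ih,(i+1)h]$ and $m_i=P(I_i)$. The sequence $m_i$ is nonincreasing. Set $\gamma=1-m_{i+3}/m_i$ on each $I_i$ with $m_i>0$, and $\gamma=0$ elsewhere. For $x\in I_{i+1}$,

$$
m_i/h\ge p(x)\ge p(x+h)\ge m_{i+3}/h .
$$

The integral over $I_{i+1}$ is therefore at most $(\sqrt{m_i}-\sqrt{m_{i+3}})^2\le\int_{I_i}\gamma^2dP$. This gives (12).

*Middle part.* After a reflection, assume that $p_*:=p(2h)\le p(-2h)$. On $[-2h,2h]$, set $\gamma(x)=1-p_*/p(x)$, except that $\gamma(x)=1$ if $x=0$ or $p_*=0$. Set $\gamma=0$ elsewhere. Since $p\ge p_*$ on $[-2h,2h]\setminus\{0\}$, the middle part is at most

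$$
2w+2\int_{-2h}^{2h}(\sqrt p-\sqrt{p_*})^2dx\le2\int\gamma^2dP .
$$

This again gives (12).

*Choice of a level.* We have $\int\gamma^2dP=\int_0^12\lambda P(\gamma\ge\lambda)\,d\lambda$, and the range $\lambda<H/15$ contributes at most $H^2/225$. By (12), some $\lambda\in[H/15,1]$ satisfies

$$
\lambda^2P(\gamma\ge\lambda)\ge cH^2/\log(e/H). \tag{13}
$$

We now find a union $A$ of at most $3\lceil1/\lambda\rceil\le48/H$ intervals such that

$$
P(A)\ge\tfrac12P(\gamma\ge\lambda),\qquad P(A+t)\le(1-\lambda)P(A)\quad\text{for all }t\ge\eta. \tag{14}
$$

In the middle case, take $A=\{\gamma\ge\lambda\}$, which is an interval by unimodality. For $t\ge5h$, the set $A+t$ lies to the right of $2h$. Hence $P(A+t)\le p_*|A|\le(1-\lambda)P(A)$, where $|A|$ is the length of $A$.

In the right case, list the intervals on which $\gamma\ge\lambda$ as $I_{i_1},I_{i_2},\dots$ in increasing order. Let $A$ be the union of the first $3\lceil1/\lambda\rceil$ of them, or of all if there are fewer. Since $i_{l+3}\ge i_l+3$, we have $m_{i_{l+3}}\le(1-\lambda)m_{i_l}$. The omitted intervals therefore carry at most a fraction $(1-\lambda)^{\lceil1/\lambda\rceil}\le1/e$ of $P(\gamma\ge\lambda)$. For $t\ge3h$, monotonicity gives $P(I_{i_l}+t)\le m_{i_l+3}\le(1-\lambda)m_{i_l}$. This proves (14).

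Finally, (13) and (14) imply, for all $t\ge\eta$,

$$
\sqrt{P(A)}-\sqrt{P(A+t)}\ge\tfrac\lambda2\sqrt{P(A)}\ge\frac{cH}{\sqrt{\log(e/H)}}=:\sigma .
$$

Taking $c\le1/48$ ensures that $A$ has at most $1/\sigma$ intervals. ∎

## Appendix E. Proof of Proposition 5 (Accuracy of the Calibrated Estimator)

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets induces at most $\mathcal S$ subsets on any $2N$ points. Let $\hat Q$ be the empirical law of $N$ independent samples from $Q$. With probability at least $1-\zeta$, every set $E$ in the class satisfies

$$
|\hat Q(E)-Q(E)|\le2\sqrt{\max\{\hat Q(E),Q(E)\}\,\log(8\mathcal S/\zeta)/N}.
$$

Consequently,

$$
\Big|\sqrt{\hat Q(E)}-\sqrt{Q(E)}\Big|\le2\sqrt{\log(8\mathcal S/\zeta)/N}. \tag{15}
$$

**Calibration.** Let $P_0$ be the law of $z$ at $\theta=0$. It is a translate of $P$, so $\mathrm{Sep}_{P_0}=\mathrm{Sep}_P$. The class $\mathcal A_k$ has $\mathcal S\le(2N+1)^{2k}$. Apply (15) in round $k$ with failure probability $\zeta/k$. These probabilities sum to $\zeta$. Hence, with probability at least $1-\zeta$, every round satisfies

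$$
\sup_{A\in\mathcal A_k}\Big|\sqrt{\hat P(A)}-\sqrt{P_0(A)}\Big|\le\frac1{8k}. \tag{16}
$$

Because $\mathcal A_k$ is closed under translation, $\mathrm{Sep}_{\hat P}$ and $\mathrm{Sep}_P$ then differ by at most $1/(4k)$ on $\mathcal A_k$. Once $k\ge2/\sigma$, the set from Proposition 4 passes the stopping test. Calibration thus stops with $k\le4/\sigma$.

**Later calls.** Condition on the past, including a calibration that satisfies (16). The stored set $A$ has at most $2k$ endpoints. As $A$ is translated, each endpoint crosses each of $2N$ given points once. The class of translates of $A$ therefore has $\mathcal S\le8kN+1$.

Let $t_*=\beta(\theta)-\beta(0)$. By (15), with probability at least $1-\zeta$,

$$
\sup_x\Big|\sqrt{\hat Q(A+x+t_*)}-\sqrt{P_0(A+x)}\Big|\le\frac1{8k}.
$$

Together with (16), this shows that $t_*$ satisfies (7). If $t$ also satisfies (7), the triangle inequality gives

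$$
\sup_x\Big|\sqrt{\hat P(A+x+t-t_*)}-\sqrt{\hat P(A+x)}\Big|\le\frac1{2k}.
$$

Since $\mathrm{Sep}_{\hat P}(A,\eta)\ge1/k$, we conclude that $|t-t_*|<\eta$. ∎
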